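# Implicit Bias of Deep Equivariant Networks with Small Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear group convolutional networks (G-CNNs) with full-width filters favor predictors that are sparse, or of low rank, in Fourier space. Practical networks have small filters, many channels and nonlinearities. With small filters, the induced regularizer has been understood for a single convolutional layer. We determine it for deep networks. For linear networks over abelian groups we give an exact formula at every depth. It shows that small filters favor a few wide frequency bands, and it yields a sharp sample complexity in which depth $L$ acts like a widening of the filter by $\sqrt L$. For linear networks over any finite group we compute the large-depth limit, which is an explicit function of the ranks of the Fourier coefficients. For ReLU networks on large groups, and targets with aperiodic outputs, we find the large-depth cost up to a factor $1+o(1)$. It depends on the Jacobian rank alone. In particular, ReLU networks can represent a linear map more cheaply than linear networks, by a factor as large as the filter size.

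## 1. Introduction

An overparameterized network can fit its training set in many ways, and the parameter norm governs the choice among them. For homogeneous networks that fit the data under the exponential loss, the limit directions of gradient descent are KKT points of norm minimization under margin constraints (Lyu & Li, 2020). Global minimizers with vanishing weight decay attain the optimum of that problem (Wei et al., 2019). The architecture thus enters through its *induced regularizer* $R_L(f)$, the least squared parameter norm of a depth-$L$ network computing $f$.

For linear convolutional networks, Gunasekar et al. (2018) identified this regularizer with the Fourier $\ell_{2/L}$ quasi-norm. Lawrence et al. (2022) extended the result to G-CNNs (Cohen & Welling, 2016) over all finite groups, obtaining the Fourier Schatten $2/L$ quasi-norm. Both papers need filters as large as the input, so that each Fourier coefficient is a free parameter, and both leave small filters open. Lawrence et al. also ask about nonlinearities and multiple classes.

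**Our Contributions:** We characterize the regularizer for filters supported on a set $S\subset G$, with any number of hidden channels and outputs.

**Theorem 1 (main result; informal).**

1. *For linear networks over an abelian group with one input channel, and every $L\ge2$,*
$$R_L(\beta)=L\Big(\min_{p}\frac1{|G|}\sum_\xi\frac{|\hat\beta(\xi)|^2}{p(\xi)^{L-1}}\Big)^{1/L},$$
*where $p$ ranges over the power spectra of unit-norm filter banks supported on $S$.*
2. *For linear networks over any finite group, $R_L/L$ converges to the value of a one-layer variational problem, determined by the rank of each Fourier coefficient.*
3. *For ReLU networks over a large group, let $f$ have aperiodic outputs and Jacobian rank $k$ of order $|G|$. Then the large-depth value of $R_L(f)/L$ is within a factor $1+o(1)$ of the least cost of one layer whose $k$ largest singular values have product one.*

**New Technical Ingredients:** Small filters couple all frequencies, so the problem no longer splits over irreducible representations. In the linear case, we alternate a filter bank with its transpose and let the copies of each representation take turns using its singular values. The nonlinear case requires moving information between *different* representations without losing dimension. Linear equivariant maps cannot do this. We construct ReLU layers that do, by sending continuous coordinates through an arbitrary frequency band and discrete labels through a small faithful representation.

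Sections 2–4 cover related work, notation and background. Section 5 states the theorems, Section 6 draws consequences, and Section 7 discusses limitations. Proofs are in Appendix A.

## 2. Related Work

The closest work is Jagadeesan et al. (2022). For one convolutional layer followed by a fully connected layer, with one input channel, they express the regularizer as a semidefinite program and show that it does not depend on the number of hidden channels. This corresponds to the one-dimensional case $L=2$ of Theorem 5.1. Dai et al. (2021) study representation costs of many linear architectures, and Chen & Zhu (2023) treat linear steerable networks. Kohn et al. (2022) and Diederen et al. (2026) study the geometry and the convergence of small-filter linear networks. We know of no earlier formula for the regularizer of deep multi-channel networks with small filters.

For nonlinear networks, Jacot (2023) introduced the limit of $R_L/L$ and bounded it by the Jacobian and bottleneck ranks; see also Ongie & Parhi (2026). Wen & Jacot (2024) obtained corresponding bounds for CNNs with full-width filters. Our lower bounds adapt their use of singular values of the Jacobian. The main work here lies in the matching constructions.

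Several other ideas are borrowed. Penalties defined as minima of weighted quadratics appear in Micchelli et al. (2013). Inequality (2) below follows Gallagher's (1967) proof of the large sieve. Lemma A.3 draws on superposition coding (Cover, 1972) and on the shifted covers of Ostrand (1965). The scale $\sqrt L$ in Theorem 6.1 is that of the effective receptive field of Luo et al. (2016).

## 3. Notation

$G$ is a finite group with identity $e$. The filter support $S=S^{-1}$ contains $e$ and generates $G$. The space $E_c$ of signals $x:G\to\mathbb R^c$ carries the Euclidean norm and the action $(gx)(u)=x(g^{-1}u)$. Representations are real and orthogonal, except in Fourier transforms.

For a linear map $W$, we write $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ for the eigenvalues of $W^\top W$, padded with zeros, and
$$\gamma_k(W)=\big(\lambda_1(W)\cdots\lambda_k(W)\big)^{1/k}.$$
Horn's inequality states that $\gamma_k(WW')\le\gamma_k(W)\gamma_k(W')$.

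A PL map is a continuous piecewise affine map with finitely many pieces. Its *Jacobian rank* is the largest rank of a piece, which is also the dimension of its image. A compact polyhedron is a finite union of simplices.

## 4. Background on G-CNNs with Small Filters

Every equivariant linear map $W:E_c\to E_{c'}$ has the form
$$(Wx)(u)=\sum_{g\in G}W(g)\,x(ug),\qquad W(g)\in\mathbb R^{c'\times c}.$$
Its cost is $\|W\|^2=\sum_g\|W(g)\|_F^2$. Its singular values are those of the Fourier coefficients $\widehat W(\rho)=\sum_gW(g)\otimes\rho(g)$, each repeated $\dim\rho$ times.

We call $W$ *local* if its filter is supported on $S$. Then $W^\top$ is also local, with the same cost. We have
$$\operatorname{tr}W^\top W=|G|\,\|W\|^2,\qquad\text{and}\qquad\lambda_1(W)\le|S|\,\|W\|^2\ \text{ if $W$ is local.}\tag{1}$$

A depth-$L$ network has $L-1$ local layers and an unrestricted last layer. Reading the last layer at $e$ gives an arbitrary fully connected layer of the same cost, as in Lawrence et al. Hidden channel counts are arbitrary.

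- $R_L(B)$ is the infimum of $\sum_\ell\|W_\ell\|^2$ over networks with $W_L\cdots W_1=B$. If $B$ has filter $\beta$, we also write $R_L(\beta)$.
- $R_L^{\rm ReLU}(f)$ is the corresponding infimum over networks that agree with $f$ on its domain, with ReLUs between layers and one bias per channel. Squared biases are included in the cost.

For binary classification, a *max-margin predictor* is a minimizer of $R_L(\beta)$ subject to $y_i\langle\beta,x_i\rangle\ge1$ for all $i$.

A *standard CNN* has $G=\mathbb Z_n^d$ and $S=\{-m,\dots,m\}^d$, with filter side $K=2m+1$ and $3\le K\le n$. Its frequencies form a grid in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$.

## 5. Main Results

### 5.1 Abelian

Let $G$ be abelian, with characters $\xi$. The power spectra $\|\widehat W(\xi)\|_F^2$ of local layers of unit cost form the compact convex set
$$\mathcal P_S=\Big\{\xi\mapsto\sum_{g,g'\in S}Q_{gg'}\,\xi(g)\overline{\xi(g')}\ :\ Q\text{ real},\ Q\succeq0,\ \operatorname{tr}Q=1\Big\}.$$

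**Theorem 5.1 (Exact regularizer).** *Let $G$ be abelian and $L\ge2$. For every $\beta$ with one input channel and any number of outputs,*
$$R_L(\beta)=L\Big(\min_{p\in\mathcal P_S}\frac1{|G|}\sum_\xi\frac{|\hat\beta(\xi)|^2}{p(\xi)^{L-1}}\Big)^{1/L},$$
*where $0/0=0$. The value is attained with at most $|S|$ hidden channels, and with one channel for a standard CNN with $d=1$. In every optimal network, all local layers have the same power spectrum on the support of $\hat\beta$.*

The minimization is a convex program over an $|S|\times|S|$ matrix. For $S=G$, Hölder's inequality gives back $\frac L{|G|}\sum_\xi|\hat\beta(\xi)|^{2/L}$. For three taps in one dimension, $p$ ranges over the nonnegative functions $1+a\cos\theta+b\cos2\theta$.

The formula has a simple approximate reading. Partition $\mathbb T^d$ into $K^d$ cubic *tiles* of side $2\pi/K$, and let $\mathcal E_I=|G|^{-1}\sum_{\xi\in I}|\hat\beta(\xi)|^2$ be the energy in tile $I$.

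**Corollary 5.2 (Band sparsity).** *For a standard CNN and all $n,K,L$ and $\beta\ne0$,*
$$8^{-d}\ \le\ \frac{R_L(\beta)}{L\,K^{-d(1-1/L)}\sum_I\mathcal E_I^{1/L}}\ \le\ 8^d.$$

Up to these constants, the regularizer is $\ell_2$ inside each tile and $\ell_{2/L}$ across tiles.

### 5.2 Non-Abelian

Now let $G$ and the numbers of input and output channels be arbitrary. For a real irreducible representation $\tau$, let $W_\tau$ be the restriction of $W$ to the $\tau$-isotypic component.

The *rank profile* of $B\neq0$ is $\mathbf k=(k_\tau)$, where $k_\tau=\operatorname{rank}B_\tau$ and we keep only those $\tau$ with $k_\tau>0$. It records the ranks of the Fourier coefficients of $B$. Put $\gamma_\tau(W)=\gamma_{k_\tau}(W_\tau)$ and
$$\Psi_S(\mathbf k)=\sup_\alpha\ \inf_W\ \frac{\|W\|^2}{\prod_\tau\gamma_\tau(W)^{\alpha_\tau}}.$$
Here $\alpha$ ranges over probability vectors, and $W$ over local layers with all $\gamma_\tau(W)>0$.

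**Theorem 5.3 (All finite groups).** *If $B$ has rank profile $\mathbf k$, then $R_L(B)/L\to\Psi_S(\mathbf k)$ as $L\to\infty$.*

The problem defining $\Psi_S$ is finite-dimensional. Indeed, the relevant singular subspaces can be chosen invariant and have dimension $k=\sum_\tau k_\tau$. The signals in such a subspace take values in at most $k$ channel directions, so $W$ may be compressed to $k$ channels on each side.

**Corollary 5.4.** *Fix linearly separable data, and let $B_L$ be a max-margin predictor at depth $L$. Delete its singular values below $1/(2\max_i\|x_i\|)$. For all large $L$, the result separates the data, and its rank profile minimizes $\Psi_S$ among all separators.*

**Corollary 5.5.** *If the image of $B$ is one copy of $\tau$, then*
$$\lim_{L\to\infty}\frac{R_L(B)}L=\Big(\max_{\|u\|=\|v\|=1}\sum_{g\in S}\langle u,\tau(g)v\rangle^2\Big)^{-1}.$$

For $S=G$ this is $\dim\tau/|G|$, the dimension weight in the Schatten norm of Lawrence et al. In general, the maximum is $|S|$ times the largest output eigenvalue, over real states, of the quantum channel $X\mapsto|S|^{-1}\sum_{g\in S}\tau(g)X\tau(g)^\top$.

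### 5.3 Nonlinear Networks

For an integer $k\ge1$, define
$$\Phi_S(k)=\inf_{W\text{ local}}\frac{\|W\|^2}{\gamma_k(W)}.$$
From (1) and the identity layer we get $\max\{k/|G|,\,1/|S|\}\le\Phi_S(k)\le\lceil k/|G|\rceil$. Taking $\alpha_\tau=k_\tau/k$ shows that $\Psi_S(\mathbf k)\ge\Phi_S(k)$.

Call $(G,S)$ *$r$-large* if $G$ is nontrivial and $S^r$ contains at most half of every nontrivial normal subgroup. The following pairs are $r$-large.

- Standard CNNs with $n\ge4rK$. A nontrivial subgroup projects onto $j\ge2$ equally spaced points in some coordinate, and at most $\lceil j/4\rceil\le j/2$ of them lie in an arc shorter than $n/4$.
- Their extensions by the symmetries of the square, for $d=2$. A nontrivial normal subgroup contains a nontrivial translation subgroup, and the same count applies to each coset.
- Simple groups with $|G|\ge2|S|^r$.

A map has *aperiodic outputs* if no nonzero output is fixed by an element $g\ne e$.

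**Theorem 5.6 (ReLU networks).** *Let $f$ be an equivariant PL map on an invariant compact polyhedron.*

*(a) If $f$ has Jacobian rank $k\ge1$, then $\liminf_L R_L^{\rm ReLU}(f)/L\ge\Phi_S(k)$.*

*(b) For every $\varepsilon\in(0,1)$ there is $r$ with the following property. Suppose that $(G,S)$ is $r$-large, $|S|\le1/\varepsilon$ and $\varepsilon\le k/|G|\le1/\varepsilon$. If $f$ has aperiodic outputs and Jacobian rank at most $k$, then*
$$\limsup_{L\to\infty}R_L^{\rm ReLU}(f)/L\le(1+\varepsilon)\,\Phi_S(k).$$

A linear network must preserve each frequency where it is. A ReLU network can choose the cheapest $k$ directions and trade gain between them.

**Remark 5.7.** Aperiodicity cannot be dropped. On constant signals a local layer acts by the matrix $\sum_gW(g)$, whose squared Frobenius norm is at most $|S|\|W\|^2$. The proof of (a) then shows that preserving $k$ constant channels costs at least $k/|S|$ per layer.

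## 6. Consequences

### 6.1 Generalization

Consider a standard CNN and a target with a single frequency. Let $\beta_0$ be the constant signal of unit norm. Let $y$ be a uniform sign and $x=y\beta_0+g$, where $g$ is an independent standard Gaussian on the mean-zero signals.

**Theorem 6.1 (Sample complexity).** *Let $D=\big(n/(K\sqrt L)\big)^d$. There is $C=C(d)$ such that, if $D\ge C\log n$, then with probability at least $0.9$ over $N$ samples, every max-margin predictor satisfies*
$$\tfrac12-C\sqrt{N/D}\ \le\ \text{test error}\ \le\ C\sqrt{D/N}.$$

Learning therefore takes $\Theta(D)$ samples. Even when $L$ is of order $n/K$, so that the receptive field covers the image, this is of order $(n/K)^{d/2}$.

The lower bound also holds for every KKT point of the parameter problem, and hence for the limits of gradient descent, if $\sqrt L$ is replaced by $L$ in the definition of $D$.

### 6.2 Linear versus Nonlinear Networks

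Lawrence et al. observed empirically that their linear theory carries over to ReLU networks. For $S=G$ and a linear target of rank $k$ on a cube, both large-depth costs indeed equal $k/|G|$. The lower bound is Theorem 5.6(a), and a repeated projection attains it. With small filters the two costs separate.

**Corollary 6.2.** *Consider standard CNNs with $d=1$, fixed $K$ and prime $n\to\infty$. There are single-channel convolutions $B_n$ with at most $2K$ nonzero Fourier coefficients such that, on $[-1,1]^n$,*
$$\lim_{n}\lim_{L}\frac{R_L(B_n)}L=1,\qquad\lim_n\limsup_L\frac{R_L^{\rm ReLU}(B_n)}L=\frac1K.$$

These values are extreme. The linear network pays as much as for the identity, and the ReLU network pays the minimum possible for a map of positive Jacobian rank.

## 7. Discussion

With small filters, linear networks pay for the frequency bands a predictor occupies, while very deep ReLU networks pay for the dimension of its image. The results have three main limitations.

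- **Optimization:** Apart from the KKT statement in Section 6.1, they describe the regularizer and its global minimizers. We do not prove that gradient descent reaches those minimizers.
- **Finite depth:** Theorems 5.3 and 5.6 let depth grow with the group and target fixed. The depth needed by the ReLU construction may be very large.
- **Invariant outputs:** The nonlinear cost of targets with periodic or invariant outputs remains open.

## A. Proofs

### A.1 Abelian

**Proof of Theorem 5.1.** Assume $\beta\ne0$. By AM–GM and rescaling of the layers, $R_L(\beta)=L(\inf\prod_\ell\|W_\ell\|^2)^{1/L}$.

For $\ell<L$ let $p_\ell=\|\widehat W_\ell\|_F^2/\|W_\ell\|^2$, and let $p\in\mathcal P_S$ be their average. Submultiplicativity and AM–GM give
$$|\hat\beta(\xi)|^2\le\|\widehat W_L(\xi)\|_F^2\prod_{\ell<L}\|W_\ell\|^2p_\ell(\xi)\le\|\widehat W_L(\xi)\|_F^2\;p(\xi)^{L-1}\prod_{\ell<L}\|W_\ell\|^2.$$
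Divide by $p(\xi)^{L-1}$ and average over $\xi$. Parseval's identity gives the lower bound. Equality forces the $p_\ell$ to agree on the support of $\hat\beta$, and the layer norms to be equal.

Conversely, let $p$ be optimal. Factor its matrix $Q$ to get a local $A:E_1\to E_{|S|}$ with $\|A\|=1$ and $\widehat A^*\widehat A=p$. Use $A,A^\top,A,\dots$ as the $L-1$ local layers. Their product $\Gamma$ satisfies $\widehat\Gamma^*\widehat\Gamma=p^{L-1}$. Define the last layer by $\widehat W_L=\hat\beta\,\widehat\Gamma^*/p^{L-1}$, with value zero where $p=0$. It is real by conjugate symmetry, satisfies $W_L\Gamma=B$, and attains the bound.

For $d=1$, the Fejér–Riesz theorem writes the nonnegative cosine polynomial $p$, of degree below $K$, as $|\hat w|^2$ for one real $K$-tap filter $w$ of unit norm. Use $w$ in place of $A$. ∎

For a standard CNN, we extend each $p\in\mathcal P_S$ to $\mathbb T^d$ through its matrix $Q$. The extension is even, has mean one, and is a sum of terms $|a|^2$ with $a$ of degree at most $m$ in each variable.

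**Proof of Corollary 5.2.** For $J\subset\{1,\dots,d\}$, let $\partial_J$ differentiate once in each variable of $J$. By the Leibniz rule, Cauchy–Schwarz and Parseval, the mean of $|\partial_Jp|$ is at most $(2m)^{|J|}$.

On an interval of length $h$ we have $\max|\phi|\le h^{-1}\int|\phi|+\int|\phi'|$. Apply this in each variable with $h=2\pi/K$ and sum over the tiles:
$$\sum_I\sup_Ip\le K^d\sum_J(2mh)^{|J|}\le(1+2\pi)^dK^d\le(8K)^d.\tag{2}$$
Hölder's inequality now gives the lower bound:
$$\sum_I\mathcal E_I^{1/L}\le\Big(\sum_I\frac{\mathcal E_I}{\sup_Ip^{L-1}}\Big)^{1/L}(8K)^{d(1-1/L)}.$$

For the upper bound, let $F(\theta)=K^{-d}|\sum_{g\in S}e^{i\langle g,\theta\rangle}|^2$. Then $F\ge(4K/\pi^2)^d$ when $\|\theta\|_\infty\le\pi/K$. Let $\theta_I$ be the tile centers, and let $w_I\propto\mathcal E_I^{1/L}$ sum to one. The function
$$p=\tfrac12\sum_Iw_I\big(F(\cdot-\theta_I)+F(\cdot+\theta_I)\big)$$
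lies in $\mathcal P_S$ and is at least $(K/8)^dw_I$ on $I$. Substitute it into Theorem 5.1. ∎

### A.2 Non-abelian

**Lemma A.1.** *Every equivariant linear map between two fixed signal spaces is a product of a fixed number of local layers, whose costs are bounded in terms of its operator norm.*

*Proof.* Choose $r$ with $S^r=G$. Use $r$ layers to copy all right translates of the input into separate channels, and one more to combine them. ∎

**Proof of Theorem 5.3.** Write $\Psi=\Psi_S(\mathbf k)$, and let $\Psi_\alpha$ be the inner infimum in its definition. Each local layer of a network for $B$ satisfies $\|W_\ell\|^2\ge\Psi_\alpha\prod_\tau\gamma_\tau(W_\ell)^{\alpha_\tau}$. By (1), the last layer satisfies this with $1/|G|$ in place of $\Psi_\alpha$. Multiply these inequalities, apply Horn's inequality on each isotypic component, use AM–GM, and take the supremum over $\alpha$:
$$R_L(B)\ge L\Big(\Psi^{L-1}|G|^{-1}\min_\tau\gamma_\tau(B)\Big)^{1/L}.\tag{3}$$

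For the upper bound fix $A>\Psi$. Consider the convex hull of the vectors $(\log\gamma_\tau(W))_\tau$ over admissible $W$ with $\|W\|^2=A$. It meets the open positive orthant, since otherwise a separating hyperplane would give an $\alpha$ with $\Psi_\alpha\ge A$. Taking rational weights and allowing repetition, we get local layers $W^1,\dots,W^J$ of cost $A$ with $\prod_j\gamma_\tau(W^j)\ge1$ for every $\tau$.

The image of $B$ contains $r_\tau=k_\tau/\dim\tau$ copies of $\tau$. Decompose the domain of $P_j=(W^j)^\top W^j$ into orthogonal irreducible subspaces on which $P_j$ is scalar. The leading $r_\tau$ copies of $\tau$ have eigenvalues with geometric mean $\gamma_\tau(W^j)$.

Let $q$ be a common multiple of the $r_\tau$. First apply $B$. Then, for each $j\le J$ and $i\le q$:

1. Embed the image of $B$ isometrically into these leading copies, shifting the copies of each $\tau$ cyclically by $i$.
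2. Apply $P_j$ a total of $T$ times, using $2T$ local layers of cost $A$.
3. Undo the embedding.

Altogether, every copy of $\tau$ is multiplied by $\big(\prod_j\gamma_\tau(W^j)\big)^{qT}\ge1$. A final equivariant contraction restores $B$. By Lemma A.1, everything outside step 2 has depth and cost bounded independently of $T$. Padding with boundedly many identity layers gives $R_L(B)\le AL+O(1)$. ∎

**Proof of Corollary 5.4.** Let $t$ be the threshold. Truncation preserves equivariance and changes each margin by at most $1/2$, so the result separates the data. Let $\mathbf k_L$ be its profile. The proof of (3) applies to $B_L$ with this profile, and $\gamma_\tau(B_L)\ge t^2$. Hence $R_L(B_L)/L\ge\Psi_S(\mathbf k_L)-o(1)$.

Optimality and Theorem 5.3 give $R_L(B_L)/L\le\Psi_S(\mathbf k)+o(1)$ for the profile $\mathbf k$ of any separator. There are finitely many profiles, so the claim follows. ∎

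**Proof of Corollary 5.5.** Here $\gamma_\tau(W)$ is the squared operator norm of $\sum_gW(g)\otimes\tau(g)$. Let $\Lambda$ be the stated maximum. If $\sum_a\|u_a\|^2=\sum_b\|v_b\|^2=1$, Cauchy–Schwarz gives
$$\sum_{g,a,b}W(g)_{ab}\langle u_a,\tau(g)v_b\rangle\le\|W\|\sqrt\Lambda.$$
Equality holds for the single-channel filter $W(g)=\langle u,\tau(g)v\rangle$ on $S$, with $u,v$ optimal. ∎

### A.3 Nonlinear networks

**Proof of Theorem 5.6(a).** Fix a $k$-simplex on which $f$ is affine and injective, with linear part $J$. Any network computing $f$ has a constant activation pattern on some relatively open subset of this simplex. So $J$ is a restriction of $W_LD_{L-1}\cdots D_1W_1$, where the $D_\ell$ are coordinate projections. Horn's inequality gives $\prod_\ell\gamma_k(W_\ell)\ge\gamma_k(J)>0$. As in (3), the cost is at least $L\big(\Phi_S(k)^{L-1}\gamma_k(J)/|G|\big)^{1/L}$. ∎

The proof of (b) has three parts. Lemma A.3 sends a cone through a prescribed representation. Proposition A.4 rotates several cones through several frequency bands. Finally we select the bands. We first record how networks are assembled.

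**Lemma A.2.**

*(i) On compact input sets, ReLU networks and linear layers can be concatenated without changing their weights.*

*(ii) An equivariant PL map on a compact polyhedron is computed by a ReLU network with local layers. The same holds on compact subsets for a positively homogeneous equivariant PL map on a finite union of polyhedral cones, with depth and weights independent of the subset.*

*(iii) Let $f=f_2\circ f_1$, with equivariant PL factors. Suppose that a local network of depth $L_0$, with weight cost $AL_0$ and arbitrary biases, computes the identity on the image of $f_1$. Then $\limsup_LR_L^{\rm ReLU}(f)/L\le A$.*

*Proof.* (i) Add a large bias before the intervening ReLU, and cancel it with the next bias.

(ii) Extend the map to a PL map on the whole space. Its value at $e$ is computed by an ordinary ReLU network $\phi$, as every PL function is (Arora et al., 2018). Then $x\mapsto(\phi(u^{-1}x))_{u\in G}$ is a G-CNN, and it agrees with the given map by equivariance. Make its layers local by Lemma A.1 and (i).

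(iii) Repeat the identity network between networks for $f_1$ and $f_2$, and pad to depth $L$. The biases are bounded uniformly in $L$. Multiply the first weights and all hidden biases by $\kappa$, and the last weights by $1/\kappa$. The function is unchanged, and the cost is $AL+O(\kappa^2L)+O_\kappa(1)$. Let $L\to\infty$ and then $\kappa\to0$. ∎

Take a finite free $G$-set, partitioned into at most $s$ invariant color classes. The associated *$s$-cone* $Z$ consists of the nonnegative vectors on this set with at most one nonzero entry of each color. The group acts freely on $Z\setminus\{0\}$.

**Lemma A.3 (Transport).** *Let $Z$ be an $s$-cone. Let $U,V$ be subrepresentations of a signal space, with $\dim U\ge s$ and $V$ faithful. There is a signal space $Y$ with the following property. Write $D_\eta=I\oplus I\oplus\eta I$ on $U\oplus V\oplus Y$. For every $\nu\ge1$ there is $c_\nu>0$ such that, for every $\eta\in(0,1]$,*
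$$\psi_\nu\circ D_\eta\circ\psi_{\nu-1}\circ\cdots\circ D_\eta\circ\psi_0=c_\nu\,\eta^{s^2}\,\mathrm{id}\quad\text{on }Z.$$
*Here the $\psi_j$ are positively homogeneous equivariant PL maps, computed on compact sets by local networks whose depth and weight cost are bounded independently of $\eta$.*

The point is that the exponent of $\eta$ does not grow with $\nu$.

*Proof.* We may assume that all $s$ colors occur, since the output can be scaled down.

*Step 1: coordinates and labels.* Choose an equivariant linear map $h$ into $U$ by assigning a generic image to one basis vector in each orbit. The generators of a coordinate cone of $Z$ lie in distinct orbits, and there are at most $\dim U$ of them. So $h$ is injective on each coordinate cone.

Choose an invariant arrangement of linear hyperplanes in $U$, with pointed cells, such that the image of each coordinate cone is a union of closed cells. Pulling the cells back subdivides $Z$ into cones. Let $\mathcal A_i$ be the set of $i$-dimensional cones, for $1\le i\le s$, and let $\mathcal A=\bigcup_i\mathcal A_i$. For $a\in\mathcal A$, let $x_a\in a$ be the preimage of the sum of the unit extreme rays of $h(a)$. Then $x_{ga}=gx_a$, so $G$ acts freely on $\mathcal A$.

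Barycentric subdivision writes every $x\in Z$ uniquely as a positive combination of the points $x_a$ along a chain of faces. Thus
$$x=\sum_{i=1}^st_i\,x_{a_i},\qquad t_i\ge0,\quad a_i\in\mathcal A_i,$$
where the label $a_i$ is arbitrary if $t_i=0$. The $t_i$ are also the barycentric coordinates of $h(x)$ in the arrangement. Hence $t$ is a fixed invariant homogeneous PL function of $h(x)$.

Set $Y=\mathbb R^{\mathcal A}$, and for $w\in\mathbb R_+^s$ put $z(w)=\sum_iw_ie_{a_i}$. The map $x\mapsto z(t)$ is equivariant and PL.

*Step 2: a code for the labels.* A faithful real representation has infinitely many free orbits. So there is an equivariant injection $a\mapsto v_a\in V$. Scale it so that distinct labels have sup-norm distance between $2$ and some $\Delta$, and let $q=1/(1+\Delta)$.

Call $u\in\mathbb R_+^s$ *separated* if, in decreasing order, each entry is at most $q$ times the previous one. For separated $u$ and any tuple $a'\in\prod_i\mathcal A_i$, summing a geometric series gives
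$$\Big\|\sum_iu_i(v_{a_i}-v_{a'_i})\Big\|_\infty\ge\max\{u_i:a_i'\ne a_i\}.\tag{4}$$
Define the fixed homogeneous equivariant PL maps
$$\mathrm{Enc}(u,z)=\sum_i\sum_{a\in\mathcal A_i}\min(u_i,z_a)\,v_a,$$
$$\mathrm{Dec}(u,v)_a=\max_{a':\,a'_i=a}\Big(u_i-\Big\|v-\sum_ju_jv_{a'_j}\Big\|_\infty\Big)_+\qquad(a\in\mathcal A_i).$$
If $u\le w$ and $u$ is separated, (4) gives $\mathrm{Dec}(u,\mathrm{Enc}(u,z(w)))=z(u)$.

*Step 3: amplitudes.* Given $\zeta,w\in\mathbb R_+^s$, sort $\zeta_{\sigma(1)}\ge\dots\ge\zeta_{\sigma(s)}$, put $\zeta_{\sigma(s+1)}=0$, and define
$$u(\zeta,w)_{\sigma(i)}=q^i\min_{l\le i}\ \min\{w_{\sigma(l)},\ \zeta_{\sigma(l)}-\zeta_{\sigma(l+1)}\}.$$
All entries from the first tie onward vanish, so the result does not depend on how ties are broken. The map is therefore continuous and PL. Its value is separated and at most $w$.

Starting from $w^0=t$, define for $1\le j\le\nu$
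$$\zeta_i^j=5^{-ij}t_i,\qquad u^j=u(\zeta^j,w^{j-1}),\qquad w^j=\max(u^j,\eta w^{j-1}).$$
Call $j$ *bad* if two positive entries of $\zeta^j$ have ratio in $(1/2,2)$. Each such ratio moves monotonically, by a factor of at least $5$ per step. So each pair of indices makes at most one $j$ bad, and at most $s^2$ steps are bad.

Suppose that $w^{j-1}\ge\alpha t$ with $\alpha\le1$. Then always $w^j\ge\eta\alpha t$. If $j$ is not bad, then for $l\le i$ both terms in the minimum are at least $\alpha\zeta^j_{\sigma(l)}/2\ge\alpha\zeta^j_{\sigma(i)}/2$. In that case $w^j\ge\frac12q^s5^{-s\nu}\alpha t$. Consequently
$$w^\nu\ge c_\nu\eta^{s^2}t,\qquad c_\nu=\big(\tfrac12q^s5^{-s\nu}\big)^\nu.\tag{5}$$

*Step 4: the maps.* For $0\le j<\nu$, we arrange that the state after $\psi_j$ is
$$\big(h(x),\ \mathrm{Enc}(u^{j+1},z(w^j)),\ z(w^j)\big).$$
For $j=0$ this defines $\psi_0$. After $D_\eta$, the map $\psi_{j+1}$ recomputes $t$ and all amplitudes from $h(x)$. It decodes the second component and takes the coordinatewise maximum with the third, which gives $z(w^{j+1})$. It then encodes again.

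In place of encoding, the last map outputs
$$\sum_i\sum_{a\in\mathcal A_i}\min\big(z(w^\nu)_a,\ c_\nu\eta^{s^2}t_i\big)\,x_a.$$
By (5) this equals $c_\nu\eta^{s^2}x$. Each $\psi_j$ is built from a number of fixed homogeneous PL maps and multiplications by scalars in $[0,1]$, and this number does not depend on $\eta$. Lemma A.2 completes the proof. ∎

**Proposition A.4 (Rotation).** *Let $f$ have aperiodic outputs and Jacobian rank at most $k$, and let $Ms\ge k+1$. Let $W$ be local and $P=W^\top W$. Suppose that $U_1,V_1,\dots,U_M,V_M$ are mutually orthogonal $P$-invariant subrepresentations such that*
$$\dim U_j\ge s,\qquad V_j\text{ is faithful},\qquad P\succeq\mu_jI\text{ on }U_j\oplus V_j,\quad\mu_j>0.$$
*Then $\limsup_LR_L^{\rm ReLU}(f)/L\le\|W\|^2/\bar\mu$, where $\bar\mu=(\mu_1\cdots\mu_M)^{1/M}$.*

*Proof.* By scaling $W$, it suffices to prove the bound $\|W\|^2$ when $\bar\mu>1$.

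Cut the image of $f$ into cells by an invariant hyperplane arrangement containing the coordinate hyperplanes, and take the barycentric subdivision. Color each vertex by the dimension of its cell. There are at most $k+1$ colors, and each simplex has at most one vertex of each color. By aperiodicity, $G$ acts freely on the nonzero vertices.

Split the colors into $M$ groups of size at most $s$. The barycentric coordinates of $f(x)$ at the nonzero vertices define an equivariant PL map $f_1$ into a product $Z_1\times\dots\times Z_M$ of $s$-cones, and $f$ is a linear function of $f_1$. By Lemma A.2(iii), it remains to compute the identity on a compact part of this product cheaply.

We use $M$ stages. In stage $l$, cone $Z_i$ is transported by Lemma A.3 through $U_j\oplus V_j$, where $j\equiv i+l\pmod M$. The $M$ cones run in parallel. Their auxiliary spaces occupy at most $c$ extra channels, where $c$ does not depend on $\nu$ or $\eta$.

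Fix $0<\delta\le\min_j\mu_j$. Between consecutive maps $\psi$, apply $T$ times the pair of layers $W\oplus\sqrt\delta I$ and $W^\top\oplus\sqrt\delta I$. Each has cost at most $\|W\|^2+c\delta$. Follow them by an equivariant contraction that makes the total action on $U_j\oplus V_j$ equal to the scalar $\mu_j^T$. The cone using band $j$ then undergoes $\mu_j^TD_\eta$, with $\eta=(\delta/\mu_j)^T$.

By homogeneity, the stage multiplies this cone by $c_\nu(\mu_j^{\nu-s^2}\delta^{s^2})^T$. Each cone visits each band once, so its total factor is
$$c'\big(\bar\mu^{\,\nu-s^2}\delta^{s^2}\big)^{MT},$$
where $c'>0$ does not depend on $T$. Choose $\nu$ so that the bracket exceeds one. For large $T$ all these factors are at least one, and a last contraction gives the identity.

Apart from the $2TM\nu$ repeated layers, the depth and weight cost are bounded independently of $T$. Let $T\to\infty$ and then $\delta\to0$. ∎

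**Proof of Theorem 5.6(b).** We choose $M$, then an integer $l$, then $r\ge2l$, each sufficiently large in terms of $\varepsilon$ and the earlier choices. Since $S$ generates $G$ and $S^r\neq G$, we have $|G|>r$. So $|G|$ is large as well.

Choose a local $W$ with $\|W\|=1$ and
$$\gamma:=\gamma_k(W)\ge\frac{1-1/M}{\Phi_S(k)}\ge\frac\varepsilon4.$$
Write $P=W^\top W$ and $\lambda_i=\lambda_i(W)\le1/\varepsilon$. The numbers $\omega_i=-\log(\varepsilon\lambda_i)$, for $i\le k$, are nonnegative and nondecreasing. Their mean is $\bar\omega=-\log(\varepsilon\gamma)\le\log(4/\varepsilon^2)$.

Put $b=\lfloor k/M\rfloor\ge\varepsilon|G|/(2M)$. Since $b\le k/2$, we have $\omega_b\le2\bar\omega$, and so $\lambda_b\ge\varepsilon^3/16$.

Decompose the domain of $P$ into orthogonal irreducible subspaces on which $P$ is scalar. Each has dimension at most $d_*=2\sqrt{|G|}$. Let $H$ be the sum of those with eigenvalue at least $(1-1/M)\lambda_b$, and put $q=Md_*\log_2|G|=o(|G|)$.

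*Claim: every subrepresentation of $H$ of codimension at most $q$ is faithful.*

Suppose that a nontrivial normal subgroup $N$ acts trivially on one of them. Let $\Pi$ be the projection onto $N$-invariant signals. It commutes with $P$. By normality, it is the average of the right translations $T_g$ over $g\in N$.

The filter of $P^l$ is supported on $S^{2l}$, so $\operatorname{tr}(P^lT_g)=0$ for $g\notin S^{2l}$. For all $g$ we have $|\operatorname{tr}(P^lT_g)|\le\operatorname{tr}P^l$. Since $(G,S)$ is $r$-large,
$$\operatorname{tr}\big(P^l(I-\Pi)\big)\ge\tfrac12\operatorname{tr}P^l\ge\tfrac12b\lambda_b^l.$$
On the other hand, at most $q$ dimensions of $\ker\Pi$ lie in $H$, and $\operatorname{tr}P=|G|$. So the left side is at most $q\varepsilon^{-l}+\big((1-1/M)\lambda_b\big)^{l-1}|G|$. Dividing by $|G|\lambda_b^l$ gives
$$\frac\varepsilon{4M}\le\frac q{|G|}\Big(\frac{16}{\varepsilon^4}\Big)^l+\frac{16}{\varepsilon^3}\Big(1-\frac1M\Big)^{l-1}.$$
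This fails once $l$, and then $|G|$, are large. The claim is proved.

*Choice of the $V_j$.* A faithful sum of irreducibles has a faithful subsum with at most $\log_2|G|$ terms, because each term can be chosen to at least halve the kernel. Using the claim repeatedly, remove faithful subsums $V_1,\dots,V_{M-2}$ from $H$. Their total dimension is at most $q$.

*Choice of the $U_j$.* Order all remaining irreducible summands of the domain by decreasing eigenvalue. Group them consecutively into $U_1,\dots,U_{M-2}$, each of dimension between $b+1$ and $b+d_*$. For large $|G|$ we have $Md_*+q\le b$, so the eigenvalues on $U_j$ are at least $\lambda_{(j+1)b}$. We may thus take $\mu_j=(1-1/M)\lambda_{(j+1)b}$.

*The last two bands.* Adjoin to $W$ four channels on which it acts as $M^{-1/2}I$. This raises its cost to $1+4/M$. Each new channel is faithful and has dimension $|G|\ge b+1$. Use them as $U_{M-1},V_{M-1},U_M,V_M$, with $\mu_{M-1}=\mu_M=1/M$.

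Monotonicity of the $\omega_i$, together with $b\ge M$, gives
$$\sum_{j\le M-2}\omega_{(j+1)b}\le\frac1b\sum_{i\le k}\omega_i\le(M+1)\bar\omega.$$
Therefore
$$\log\frac{\bar\mu}\gamma\ge\log\Big(1-\frac1M\Big)-\frac{\bar\omega+2\log(M/\varepsilon)}M,$$
and the right side tends to zero as $M\to\infty$. Proposition A.4 with $s=b+1$ bounds the limit superior by $(1+4/M)/\bar\mu$. For large $M$ this is at most $(1+\varepsilon)\Phi_S(k)$. ∎

### A.4 Consequences

**Proof of Theorem 6.1.** Constants $c,C$ depend only on $d$. Write $\tilde x=\hat x/\sqrt{|G|}$ for the unitary Fourier transform.

*Lower bound.* We may assume $N\le c_0D$ for a small constant $c_0$, since otherwise the bound is trivial. Let $p$ be optimal for the max-margin predictor $\beta$ in Theorem 5.1. Then $\beta$ minimizes $\sum_\xi|\tilde\beta|^2/p^{L-1}$ under the margin constraints. Hence $\tilde\beta=p^{L-1}\tilde z$, where $z=\sum_i\alpha_iy_ix_i$ for some $\alpha\in\mathbb R^N$.

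Bernstein's inequality gives $|\partial_i\partial_jp|\le K^2\max p$. By Taylor's theorem, $p^{L-1}\ge\frac12\max p^{L-1}$ on the cube of half-side $1/(dK\sqrt L)$ around a maximizer. This cube contains one of the $n^d$ translates $I$ of a fixed discrete cube with at least $cD$ points. Since $p$ is even, the same bound holds on $I'=(I\cup-I)\setminus\{0\}$.

The components of the $y_ix_i$ at frequencies in $I'$ form an $|I'|\times N$ real standard Gaussian matrix. Its least singular value is at least $\sqrt{|I'|}-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). By a union bound, with probability at least $0.95$ we have $\|\tilde z|_{I'}\|\ge c\sqrt D\|\alpha\|$ for all $I$ and $\alpha$.

Also $|\tilde z(0)|\le\sqrt N\|\alpha\|$. So the constant component of $\beta$ has norm at most $C\sqrt{N/D}$ times that of its mean-zero component. The test error is the probability that a standard Gaussian exceeds this ratio, which gives the bound.

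At a KKT point of the parameter problem, stationarity in the last layer gives $\tilde\beta=|\widehat\Gamma|^2\tilde z$, where $\Gamma$ is the product of the local layers. The multiplier $|\widehat\Gamma|^2$ is even, nonnegative and of degree below $KL$ in each variable. The same proof applies with half-side $1/(dKL)$.

*Upper bound.* The signal $\beta_0$ has all margins equal to one, and the kernel $F$ of Appendix A.1 has $F(0)=K^d$. So every max-margin predictor lies in
$$\mathcal H=\bigcup_{\phi\in K^{-d}\mathcal P_S}\Big\{\beta:\sum_\xi|\tilde\beta(\xi)|^2/\phi(\xi)^{L-1}\le1\Big\}.$$

We first bound the level sets of $\phi$. We have $\phi(\theta)=u_\theta^*Qu_\theta$ for the unit vectors $u_\theta=K^{-d/2}(e^{i\langle g,\theta\rangle})_{g\in S}$. Hence $\phi(\theta)+\phi(\theta')\le1+|\langle u_\theta,u_{\theta'}\rangle|$. The inner product is a product of normalized Dirichlet kernels, so its modulus is at most $\max\{\frac12,\,1-cK^2\|\theta-\theta'\|_\infty^2\}$. Thus, for $t\le\frac14$, the set $\{\phi>1-t\}$ lies in a cube of side $C\sqrt t/K$.

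Let $\zeta=N^{-1/2}\sum_i\sigma_iy_ix_i$ with independent uniform signs $\sigma_i$. Its mean-zero part is standard Gaussian, and $\mathbb E\tilde\zeta(0)^2=1$. Let $\Lambda$ be the maximum of $\|\tilde\zeta|_I\|^2/(|I|+\log n)$ over all discrete boxes $I$. There are at most $n^{2d}$ boxes, so chi-squared tail bounds give $\mathbb E\Lambda\le C$.

Split $\sum_\xi\phi^{L-1}|\tilde\zeta|^2$ into two parts.

- By (2), the frequencies with $\phi\le\frac34$ contribute at most $C(\frac34)^{L-2}\Lambda\big((n/K)^d+\log n\big)\le C\Lambda D$.
- Among the others, those with $1-\phi\in[j/L,(j+1)/L)$ contribute at most $Ce^{-j/2}(j+1)^{d/2}\Lambda D$. Summing over $j\ge0$ gives $C\Lambda D$.

By Cauchy–Schwarz, the Rademacher complexity of $\mathcal H$ is at most $C\sqrt{D/N}$. By symmetrization and contraction (Bartlett & Mendelson, 2002), twice this bounds the expected supremum over $\mathcal H$ of population minus empirical ramp loss. That supremum is nonnegative, because $0\in\mathcal H$. Max-margin predictors have zero empirical ramp loss, so Markov's inequality gives the bound with probability at least $0.95$. ∎

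**Proof of Corollary 6.2.** For $0\le j<K$, let $\theta_j$ be a nonzero frequency nearest to $2\pi j/K$. Let $B_n$ be the projection onto the frequencies $\pm\theta_j$.

Every $p\in\mathcal P_S$ has mean one and degree below $K$, so its average over the points $2\pi j/K$ is one. Since $|p'|\le K^2$, its average over the $\theta_j$ is at most $1+2\pi K^2/n$. For a unit-cost layer with power spectrum $p$, the quantity $\gamma_\tau$ at frequency $\theta_j$ is at most $p(\theta_j)$. Giving weight $1/K$ to each $\theta_j$ and using AM–GM yields $\Psi_S\ge(1+2\pi K^2/n)^{-1}$. The identity layer gives $\Psi_S\le1$. Theorem 5.3 now gives the first limit.

The outputs of $B_n$ have mean zero and $n$ is prime, so they are aperiodic. Apply Theorem 5.6(b) with a small $\varepsilon$ and $k=\lceil\varepsilon n\rceil\ge2K$. For large $n$, the constant filter of unit cost has $\lambda_k\ge K\big(1-O(K^2\varepsilon^2)\big)$. Hence $(1+\varepsilon)\Phi_S(k)\le(1+O_K(\varepsilon))/K$. Let $\varepsilon\to0$. The matching lower bound follows from Theorem 5.6(a) and $\Phi_S\ge1/K$. ∎
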